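# Sensitivity Limits of Functional Incentives: The Linear-Quadratic Case with Nonnegative Payments and a Farsighted Follower

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much feedback a leader can buy with a fixed incentive function. The plant is linear. The follower is farsighted, has a known discount factor, and bears a quadratic input cost with a private weight $r\in[r_L,r_H]$. The incentive may be any nonnegative function of state and input that keeps his profit finite. We characterize the families of stabilizing linear feedback laws that such incentives induce on controllable plants, and we derive two limits that do not depend on the plant. Without discounting, they read as follows. A law followed by all cost types cannot attenuate input disturbances at any frequency by more than the factor $(\sqrt{r_H}+\sqrt{r_L})/(\sqrt{r_H}-\sqrt{r_L})$. If there is one input and each type follows his own linear law, the static sensitivities $s_r$ satisfy $\int_{r_L}^{r_H}(1-s_r)^2/s_r\,dr\le 4r_L$. Both constants are sharp on every stable plant whose input matrix has full column rank, provided the leader may filter the state. For scalar plants we also allow nonlinear responses, and obtain the worst-case optimal incentive and the threshold for stabilization.

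## I. Introduction

An agent who is paid to correct deviations of a system has an interest in there being deviations. When a system operator (the *leader*) delegates an actuator to such an agent (the *follower*), she also gives him the means to create them. This paper determines how much control performance survives that conflict.

### Myopic vs. Farsighted Followers

Matt, Bolognani, and Dörfler [1] study *functional incentives*: payment rules $p(x,u)$ that are fixed in advance and turn the follower's best response into a feedback law. For bilinear payments and a myopic follower, they find a scalar regime in which the optimal incentive does not depend on the follower's private cost. They also observe a steady-state error, and they list farsighted followers and incentives for integral control as future work.

We drop the parametrization and ask: *how strong a feedback loop can any fixed incentive induce when the follower's cost is unknown?*

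Suppose the follower's cost is $r|u|^2$ with $r\le r_H$. The leader can offer $r_H|u|^2$ when $u=Kx$ and nothing otherwise. This induces any gain $K$ if the follower is myopic. It also does so if he is farsighted and known to have $r=r_H$.

Foresight and private information together change the answer. A payment that covers the expensive type leaves a margin to the cheap type. If the feedback is strong, the margin on correcting a deviation exceeds the cost of causing it. We show that no nonnegative incentive function avoids this problem, and we compute where it begins.

### Other Related Work

*a) Incentives in dynamical systems:* Besides [1], the closest model is that of Savas et al. [2], with nonnegative payments and private types in a finite Markov decision process. In their basic model the agent is myopic, any policy can be induced, and the difficulty is computing the cheapest incentive. Ben-Porat et al. [3] study implementation under a budget. Güçlü et al. [4] consider a non-myopic follower who manipulates the leader's estimate of his type. In our setting the leader estimates nothing, and the follower manipulates the plant itself.

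*b) Gaming in power systems:* Aggravating a problem in order to be paid for relieving it is known as inc-dec gaming [5]. Related strategies have been described for reactive power and balancing services [6]. Our results bound the feedback that can be procured without making such behavior infinitely profitable.

*c) Mechanism design and performance limits:* We use the standard envelope formula for information rents [7], [8], a condition analogous to integral monotonicity [9], and Willems' available storage [10]. Classical sensitivity integrals range over frequency and follow from analyticity [11]. The integral below ranges over cost types and follows from incentive compatibility. To our knowledge, no limit of this kind has been stated before.

### Contributions

- **Implementability.** We give a necessary and sufficient condition for inducing a family of stabilizing linear laws on a controllable plant, together with the cheapest incentive that does so (Proposition 2).
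- **Performance limits.** For nonnegative incentives with finite follower profit, we establish:
  1. Without discounting, a controllable plant with an integrator or an unstable mode cannot be regulated at quadratically bounded cost, even by nonlinear responses (Proposition 1).
  2. A linear law common to all types obeys a sensitivity bound at every frequency. With one input, type-dependent linear laws obey an integral constraint (Proposition 3).
  3. With a state filter, both bounds are sharp on every stable plant whose input matrix has full column rank (Proposition 5).
- **Scalar design.** We make the implementability condition explicit. Allowing nonlinear responses, we then solve the leader's worst-case problem and find the stabilization threshold (Propositions 4, 6, and 7).

## II. Problem Setup

The tracking error $x_k\in\mathbb R^n$ evolves under the follower's input $u_k\in\mathbb R^m$ as
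$$x_{k+1}=Ax_k+Bu_k .$$
This is the model of [1] with a reference that is an equilibrium. The follower's stage cost is $r|u_k|^2$; a known weight matrix can be absorbed into the input coordinates. The leader knows only that his *type* $r$ lies in $\mathcal R=[r_L,r_H]$, where $0<r_L<r_H$. We set
$$\delta=\sqrt{r_L/r_H},\qquad \kappa=\frac{1+\delta}{1-\delta},\qquad\text{so that}\qquad \kappa+\frac1\kappa=2\,\frac{r_H+r_L}{r_H-r_L}. \tag{1}$$

**Assumption 1 (Farsighted Follower).** For a known $\beta\in(0,1]$, type $r$ maximizes
$$\limsup_{N\to\infty}\ \sum_{k=0}^{N-1}\beta^k\bigl[p(x_k,u_k)-r|u_k|^2\bigr]$$
over all input sequences.

We write $V_r(x_0)$ for the supremum and call a maximizing sequence a *best response*. Its *energy* is $E=\sum_k\beta^k|u_k|^2$.

**Assumption 2 (Admissible Incentive).** The incentive satisfies $p\ge0$, and $V_r(x)<\infty$ for all $r\in\mathcal R$ and all $x$.

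No regularity of $p$ is required. Nonnegativity means that the leader pays but does not fine; with unlimited fines she could simply mandate the input. The bilinear incentive of [1] can be negative, but its positive part elicits the same myopic response. Fines of at most $f|u|^2$ are covered by our implementability results after replacing $p$ by $p+f|u|^2$ and $r$ by $r+f$.

Discounting is absorbed by the *scaled variables* $\beta^{k/2}x_k$ and $\beta^{k/2}u_k$. Their dynamics are given by
$$\hat A=\sqrt\beta A,\qquad \hat B=\sqrt\beta B .$$
We call a gain $K$ *stabilizing* if $\hat A+\hat BK$ is Schur stable. Writing $|x|_P^2=x^*Px$, the energy of the law $u=Kx$ is then $|x_0|^2_{P_K}$, where
$$P_K=K^\top K+(\hat A+\hat BK)^\top P_K(\hat A+\hat BK). \tag{2}$$

A measurable family $(K_r)_{r\in\mathcal R}$ of stabilizing gains is *implementable* if one admissible incentive makes $u_k=K_rx_k$ a best response of each type $r$ from every initial state. If $K_r=K$ for all $r$, we call $K$ a *common gain*. Best responses need not be unique, so our impossibility results hold even when ties are broken in the leader's favor.

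We measure the strength of a law by its sensitivity function
$$S_K(z)=\bigl(I-K(zI-\hat A)^{-1}\hat B\bigr)^{-1}.$$
For $\beta=1$, an input disturbance $d$ affects the closed loop as $S_Kd$ affects the open loop. With one input, $S_K(1)$ is therefore the fraction of the steady-state error due to a constant input offset that remains under feedback. For $\beta<1$, $S_K(z)$ is the usual sensitivity evaluated at $z/\sqrt\beta$. Disturbances serve only to assess the induced law; the follower does not plan for them.

Finally, the leader may let the payment depend on the state of a linear filter driven by $x$. This is covered by appending the filter to the plant.

## III. The Linear-Quadratic Case with Nonnegative Incentives

We begin with three facts that hold for arbitrary responses. Let $W_N=\sum_{j=0}^{N-1}\hat A^j\hat B\hat B^\top(\hat A^\top)^j$.

**Lemma 1 (Information Rents).** *Let $p$ be admissible.*

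*(a) We have $V_r\ge0$ and*
$$V_r(x)\ge p(x,u)-r|u|^2+\beta V_r(Ax+Bu),$$
*with equality if $u$ starts a best response. Tails of best responses are best responses.*

*(b) If type $r$ has a best response from $x$ with energy $E$, then $V_s(x)\ge V_r(x)+(r-s)E$ for every type $s\ne r$.*

*(c) If $(A,B)$ is controllable and $N\ge n$, every best response of type $r_H$ from $x$ satisfies*
$$(r_H-r_L)E\le r_L\,x^\top W_N^{-1}x+\beta^{-N}V_{r_L}(0). \tag{3}$$

*Proof.* The zero input earns a nonnegative profit, and the rest of (a) follows by splitting off the first stage. For (b), let type $s$ copy the input sequence of type $r$.

For (c), type $r_L$ can steer from $0$ to $x$ in $N$ steps with energy $\beta^Nx^\top W_N^{-1}x$. Since payments are nonnegative,
$$V_{r_L}(0)\ge\beta^N\bigl(V_{r_L}(x)-r_Lx^\top W_N^{-1}x\bigr).$$
By (a) and (b), $V_{r_L}(x)\ge(r_H-r_L)E$, which gives (3). ∎

Thus, only little effort can be bought at states that are cheap to reach. This already excludes many plants.

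**Proposition 1 (Necessity of Open-Loop Stability).** *Let $(A,B)$ be controllable and $p$ admissible. Suppose that, for some $C$ and every $x_0$, type $r_H$ has a best response with $\sum_k\beta^k|x_k|^2\le C(1+|x_0|^2)$. Then $\hat A$ is Schur stable.*

*Proof.* The matrices $W_N^{-1}$ decrease to a limit $X\succeq0$. Suppose $Xx=0$ for some $x\neq0$. Take the assumed responses from $tx$, divide them by $t$, and let $t\to\infty$. Since (3) holds for every $N\ge n$, the normalized energies tend to zero. The normalized trajectories therefore converge stagewise to $A^kx$, and Fatou's lemma gives $\sum_k|\hat A^kx|^2\le C|x|^2$.

Hence $x$ lies in the stable subspace of $\hat A$. Let $\Pi$ be the spectral projector onto that subspace, and put $\eta=\Pi^\top x$. Then $\eta^\top x=|x|^2$, and $\eta^\top W_N\eta$ is bounded in $N$. By the Cauchy–Schwarz inequality,
$$|x|^4\le(\eta^\top W_N\eta)(x^\top W_N^{-1}x)\to0,$$
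a contradiction. Thus $X\succ0$ and $W_N\preceq X^{-1}$. It follows that $\hat A^j\hat B\to0$, and controllability yields $\hat A^j\to0$. ∎

For $\beta=1$, the proposition excludes the double integrator used as an example in [1]. It also excludes a controllable integrator appended by the leader. Under Assumptions 1 and 2, stabilizing integral control therefore cannot be bought from a follower who does not discount.

Implementability of any family forces $\hat A$ to be Schur stable, even without controllability. Indeed, Proposition 1 applies on the controllable subspace, and the remaining modes are stable because a stabilizing gain exists.

### A. The multi-dimensional case

Consider a family of stabilizing gains and write $P_r=P_{K_r}$. Whenever $P_r$ is nonincreasing in $r$, define
$$F_r=\int_r^{r_H}P_s\,ds,\qquad D_r(x,u)=r|u|^2+|x|^2_{F_r}-|\hat Ax+\hat Bu|^2_{F_r},\qquad D=\min_{r\in\mathcal R}D_r .$$
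The minimum is pointwise, and it exists because $D_r$ is continuous in $r$.

**Proposition 2 (Implementability).** *Every implementable family satisfies the following conditions.*

*(i) $P_r$ is nonincreasing in $r$ in the semidefinite order.*

*(ii) $D(x,K_rx)=D_r(x,K_rx)$ for all $r$ and $x$.*

*(iii) $\sum_{k=0}^{N-1}\beta^kD(x_k,u_k)\ge0$ for all $N$ and all trajectories with $x_0=0$.*

*If $(A,B)$ is controllable, these conditions are also sufficient. In that case the incentive*
$$p(x,u)=D(x,u)+V(x)-\beta V(Ax+Bu),\qquad V(x_0)=\sup_{N\ge0,\ u}\Bigl[-\sum_{k=0}^{N-1}\beta^kD(x_k,u_k)\Bigr], \tag{4}$$
*implements the family at the least total discounted payment, for every type and initial state.*

*Proof.* Let an admissible $p$ implement the family. For $s<r$, Lemma 1(b) gives
$$(r-s)|x|^2_{P_r}\le V_s(x)-V_r(x)\le(r-s)|x|^2_{P_s}.$$
This proves (i). Summing over fine partitions gives $V_r(x)=V_{r_H}(x)+|x|^2_{F_r}$. Lemma 1(a) now reads
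$$0\le p(x,u)\le D_r(x,u)+V_{r_H}(x)-\beta V_{r_H}(Ax+Bu).$$
This holds for every $r$, with equality on the right when $u=K_rx$, which proves (ii). Minimizing over $r$ and summing along a trajectory yields
$$\sum_{k=0}^{N-1}\beta^kD(x_k,u_k)\ge-V_{r_H}(x_0). \tag{5}$$
For $x_0=0$, the left side is homogeneous of degree two in the input sequence. Being bounded below, it is nonnegative, which proves (iii).

Conversely, assume (i)–(iii) and controllability. Each $x$ is reached from $0$ in $n$ steps with inputs linear in $x$. Prepending these steps to any trajectory from $x$ and applying (iii) shows that $0\le V(x)\le C|x|^2$ for some $C$. The definition of $V$ gives $V(x)\ge-D(x,u)+\beta V(Ax+Bu)$, so the incentive (4) is nonnegative.

With $U_r(x)=V(x)+|x|^2_{F_r}\ge0$, we have
$$p(x,u)-r|u|^2=U_r(x)-\beta U_r(Ax+Bu)-\bigl[D_r(x,u)-D(x,u)\bigr].$$
Every partial sum of type $r$'s profit is therefore at most $U_r(x_0)$. Under $u_k=K_rx_k$, the bracket vanishes by (ii) and $\beta^NU_r(x_N)\to0$, so the bound is attained.

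Finally, under any implementing incentive, type $r$ receives the total payment $V_{r_H}(x_0)+|x_0|^2_{F_r}+r|x_0|^2_{P_r}$. By (5), $V_{r_H}\ge V$, and (4) achieves equality. ∎

Condition (iii) says that the plant is dissipative for the supply rate $D$. The least rent of the most expensive type is the available storage [10]. Since $D$ is not quadratic, the usual frequency-domain test does not apply. We obtain one by perturbing the input with random signs, and letting the same signs select which type's constraint is tested at each stage.

**Lemma 2 (Frequency-Domain Rent Bound).** *For an implementable family, define*
$$M_r(z)=I+z\hat B^\top P_r(zI-\hat A)^{-1}\hat B .$$
*Then $\bigl\|\int_{\mathcal R}M_r(z)\,dr\bigr\|\le r_H+r_L$ for all $|z|\ge1$.*

*Proof.* We work in scaled variables with $x_0=0$. Put $\rho=r_H+r_L$, $F=F_{r_L}$, and
$$q(x,u)=D_{r_H}(x,u)-D_{r_L}(x,u)=(r_H-r_L)|u|^2+|\hat Ax+\hat Bu|_F^2-|x|_F^2 .$$
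For $\sigma=\pm1$, the function $D_{r_H}+D_{r_L}-\sigma q$ equals $2D_{r_L}$ or $2D_{r_H}$, so it is at least $2D$. Along a trajectory, $D_{r_H}+D_{r_L}$ sums to $\rho\sum_{k<N}|u_k|^2-|x_N|_F^2$. Condition (iii) thus implies, for all inputs and all signs $\sigma_k$,
$$\sum_{k<N}\sigma_k\,q(x_k,u_k)\le\rho\sum_{k<N}|u_k|^2. \tag{6}$$

Fix a deterministic input $w$ with state trajectory $\bar x$ from $\bar x_0=0$, and define
$$g_k=(r_H-r_L)w_k+\hat B^\top F\bar x_{k+1}.$$
Let the $\sigma_k$ be independent uniform signs, and apply (6) to $u_k=w_k+\sigma_kg_k/\rho$. The resulting state $x_k$ is independent of $\sigma_k$ and has mean $\bar x_k$. Hence
$$\mathbb E\bigl[\sigma_kq(x_k,u_k)\bigr]=\frac2\rho\,g_k^\top\,\mathbb E\bigl[(r_H-r_L)w_k+\hat B^\top F(\hat Ax_k+\hat Bw_k)\bigr]=\frac2\rho|g_k|^2 .$$
Also, $\mathbb E|u_k|^2=|w_k|^2+|g_k|^2/\rho^2$. Taking expectations in (6) gives
$$\sum_{k<N}|g_k|^2\le\rho^2\sum_{k<N}|w_k|^2 .$$
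The map $w\mapsto g$ is a stable linear system with transfer function $\int_{\mathcal R}M_r(z)\,dr$. Its $\ell_2$ gain, and hence its $H_\infty$ norm, is at most $\rho$. ∎

We can now state the main result.

**Proposition 3 (Sensitivity Limits).**

*(a) If a common gain $K$ is implementable, then all singular values of $S_K(z)$ lie in $[1/\kappa,\kappa]$ for every $|z|\ge1$.*

*(b) If $m=1$ and $(K_r)$ is implementable, then $s_r=S_{K_r}(1)$ is positive and*
$$\int_{r_L}^{r_H}\frac{(1-s_r)^2}{s_r}\,dr\le4r_L. \tag{7}$$
*In particular, $s_r\ge1/\kappa$ for some type $r$.*

*Proof.* Fix $r$, a point $|z|\ge1$, and $v\in\mathbb C^m$. Set $u=S_{K_r}(z)v$ and $x=(zI-\hat A)^{-1}\hat Bu$. Then $K_rx=u-v$ and $(\hat A+\hat BK_r)x=zx-\hat Bv$, so (2) gives
$$|x|^2_{P_r}=|u-v|^2+|zx-\hat Bv|^2_{P_r}.$$
Expanding and using $M_r(z)u=u+z\hat B^\top P_rx$, we obtain
$$2\operatorname{Re}\,v^*M_r(z)u=|u|^2+|v|^2+|\hat Bv|^2_{P_r}+(|z|^2-1)|x|^2_{P_r}\ge|u|^2+|v|^2. \tag{8}$$

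In case (a), $M_r$ does not depend on $r$. Lemma 2 and (1) give $2\|M_r(z)\|\le\kappa+1/\kappa$. For $|v|=1$, inequality (8) yields $|u|^2+1\le(\kappa+1/\kappa)|u|$, that is, $1/\kappa\le|u|\le\kappa$.

In case (b), $s_r=\det(I-\hat A)/\det(I-\hat A-\hat BK_r)$. This is positive because $\hat A$ and $\hat A+\hat BK_r$ are real and Schur stable. Taking $z=v=1$ in (8) gives $s_r+1/s_r\le2M_r(1)$. By Lemma 2,
$$\int_{\mathcal R}\Bigl(s_r+\frac1{s_r}\Bigr)dr\le2(r_H+r_L).$$
Subtracting $2(r_H-r_L)$ gives (7). If $s_r<1/\kappa$ for all $r$, the last display would contradict (1). ∎

Neither bound involves the plant, its order, or the leader's budget. If the follower's cost is known to within a factor of two, a common gain attenuates by at most $3+2\sqrt2$, about 15.3 dB. If it is known to within a factor of four, the limit is $3$.

Inequality (7) acts as a budget shared among the types. Every type who is asked for a small steady-state error raises the rent of the cheapest type, and that rent must not exceed his cost of creating the error.

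### B. The scalar case

Let $n=m=1$ and $B\ne0$. Write $a=\hat A$, $b=\hat B$, and $c_r=a+bK_r$. For $a,c\in(-1,1)$, define
$$W=\frac{b^2}{1-a^2},\qquad \phi(c)=\frac{(a-c)^2}{(1-a^2)(1-c^2)}=\sinh^2(\operatorname{artanh}a-\operatorname{artanh}c).$$

**Proposition 4 (Implementability, Scalar Case).** *Let $|a|<1$. A measurable family of stabilizing gains is implementable if and only if $\phi(c_r)$ is nonincreasing and*
$$\int_{\mathcal R}\phi(c_r)\,dr\le r_L. \tag{9}$$
*It is then implemented by $p=D$. In particular, a common gain $K$ with $c=a+bK\in(-1,1)$ is implementable if and only if*
$$\frac{|a-c|}{1-ac}\le\delta, \tag{10}$$
*and it is then implemented by $p(x,u)=r_Hu^2\,\mathbf 1\{u=Kx\}$.*

*Proof.* Here $P_r=K_r^2/(1-c_r^2)=\phi(c_r)/W$, so condition (i) of Proposition 2 is the stated monotonicity. It implies (ii), because for all types $r$ and $s$,
$$D_r(x,K_sx)-D_s(x,K_sx)=(1-c_s^2)\,x^2\int_s^r(P_s-P_t)\,dt\ge0 .$$

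Since $D\le D_{r_L}$, condition (iii) implies $F_{r_L}x_N^2\le r_L\sum_{k<N}u_k^2$ in scaled variables. Minimum-energy inputs give $F_{r_L}\le r_L/W_N$. Letting $N\to\infty$ yields $F_{r_L}\le r_L/W$, which is (9).

Conversely, (9) implies $\theta_r:=WF_r/r\in[0,1]$, and direct expansion shows
$$D_r(x,u)=r(1-\theta_r)\,u^2+r\theta_r\,(au-bx/W)^2\ge0. \tag{11}$$
Hence (iii) holds and $V=0$ in (4).

For a common gain, (9) reads $\phi(c)\le\delta^2/(1-\delta^2)$, which is equivalent to (10). Moreover, $D(x,Kx)=r_H(Kx)^2$. Lowering the payment to zero for all other inputs preserves admissibility and the best response. ∎

The leader can therefore move the pole by a fixed hyperbolic distance, which depends only on the cost ratio.

Ties can be removed when (10) is strict and $K\neq0$. Apply the construction with $r_H$ slightly increased. Then $0<\theta_r<1$ for all actual types, so (11) is positive definite and every deviation is strictly unprofitable.

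As an illustration, take the scalar example of [1], with $A=0.4$ and $B=Q=R=1$. Its long-horizon optimal incentive induces $K=-5/6$, so $c=-13/30$ for $\beta=1$. By (10), this is implementable as a common gain exactly when $r_H/r_L\le(176/125)^2\approx1.98$.

#### 1) Slow-Pole Limit ($a\to1$)

Slow scalar plants approach the bounds of Proposition 3. A filter reproduces such a plant inside any stable one.

**Proposition 5 (Sharpness on Every Stable Plant).** *Let $n$ and $m$ be arbitrary, let $\hat A$ be Schur stable, and let $B$ have full column rank.*

*(a) For every $\varepsilon>0$ and every finite subset $\mathcal Z$ of the unit circle, there are a filter and an implementable common gain $K$ with $\|S_K(z)-I/\kappa\|<\varepsilon$ on $\mathcal Z$.*

*(b) For every nondecreasing profile $s:\mathcal R\to(0,1]$ that satisfies (7) strictly, there are a filter and an implementable family with $S_{K_r}(1)=s_rI$ for all $r$.*

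*Proof.* We work in scaled variables. Let $L$ be a left inverse of $\hat B$. Choose $a\in(0,1)$ and an integer $T\ge1$. Introduce filter states $\xi^1,\dots,\xi^T\in\mathbb R^m$, and set $y^j=\xi^j$ for $j<T$ and $y^T=\xi^T+Lx$. The filter is
$$\xi^j_{k+1}=y_k^{j+1}\quad(j<T),\qquad \xi^T_{k+1}=a\,y^1_k-L\hat Ax_k .$$
Then $y=y^1$ satisfies $y_{k+T}=ay_k+u_k$. Separating the $m$ components and the residues of $k$ modulo $T$ gives $mT$ independent scalar plants with pole $a$ and $b=1$.

Take poles $c_r$ that satisfy Proposition 4, and pay the sum of the scalar incentives $D$ over the components of $(y_k,u_k)$. This payment is homogeneous of degree two, so it is also a fixed function of the unscaled variables. The follower's profit splits over the scalar plants. In each of them, the partial sums are bounded by the scalar value, and $u_k=(c_r-a)y_k$ attains that value.

This law is stabilizing, since the closed loop is a cascade of the stable $y$-dynamics and $\hat A$. It is therefore implemented, and
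$$S_{K_r}(z)=\frac{z^T-a}{z^T-c_r}\,I .$$

For (a), let $c_r=(a-\delta)/(1-a\delta)$, which gives equality in (10). At $z^T=1$, the sensitivity is $\frac{1-a\delta}{1+\delta}I$, which tends to $I/\kappa$ as $a\to1$. Fix $a$ close to $1$. By Dirichlet's simultaneous approximation theorem, some $T$ brings $z^T$ as close to $1$ as needed for all $z\in\mathcal Z$.

For (b), let $T=1$ and $c_r=1-(1-a)/s_r$, so that $S_{K_r}(1)=s_rI$. For $a$ close to $1$, the poles lie in $(0,a]$ and are nondecreasing, so $\phi(c_r)$ is nonincreasing. Furthermore,
$$\phi(c_r)=\frac{(1-s_r)^2}{s_r(1+a)(1+c_r)}\longrightarrow\frac{(1-s_r)^2}{4s_r}$$
uniformly in $r$ as $a\to1$. Hence (9) holds for $a$ close enough to $1$. ∎

#### 2) The Leader's Optimal Incentive

We return to the scalar plant and charge the leader for both errors and payments, as in [1]. For $Q>0$, her worst-case cost is
$$J=\sup_{r\in\mathcal R}\ \sup_{x_0\ne0}\ \frac1{x_0^2}\sum_{k=0}^\infty\beta^k\bigl[Qx_k^2+p(x_k,u_k)\bigr].$$
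She minimizes $J$ over admissible incentives and selections of best responses, which may be nonlinear and type-dependent.

By Proposition 1, $J=\infty$ if $|a|\ge1$. For $a=0$ the zero incentive is optimal, and negative $a$ is symmetric, so we take $0<a<1$. Let $c(\rho)$ be the scaled closed-loop pole of the linear-quadratic regulator with weights $(Q,\rho)$. It is the root in $(0,1)$ of
$$c+\frac1c=a+\frac1a+\frac{Qb^2}{a\rho},$$
and it increases continuously to $a$ as $\rho\to\infty$.

**Proposition 6 (Optimal Incentive, Scalar Case).** *Let $0<a<1$, and define*
$$c^\star=\max\Bigl\{c(r_H),\ \frac{a-\delta}{1-a\delta}\Bigr\},\qquad K^\star=\frac{c^\star-a}{b}.$$
*The incentive $r_Hu^2\,\mathbf 1\{u=K^\star x\}$, with the response $u=K^\star x$, is optimal. Its cost is*
$$J^\star=\frac{Q+r_H(K^\star)^2}{1-(c^\star)^2}.$$

*Proof.* The pole $c^\star$ satisfies (10), so $J^\star$ is achieved by Proposition 4.

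For the lower bound, consider any admissible incentive and any best response of type $r_H$, with energy $E$. This energy is finite by (3). Since $V_{r_H}\ge0$, the total payment is at least $r_HE$. Choose $\lambda\ge0$ with $c(r_H+\lambda)=c^\star$. Optimality of $K^\star$ for the regulator with input weight $r_H+\lambda$ gives
$$\sum_k\beta^kQx_k^2+r_HE\ \ge\ J^\star x_0^2+\lambda\bigl(P_{K^\star}x_0^2-E\bigr).$$
If $\lambda=0$, we are done. Otherwise (10) is tight at $c^\star$, so $P_{K^\star}=r_L/((r_H-r_L)W)$. By (3), $\limsup_{|x_0|\to\infty}E/x_0^2\le P_{K^\star}$. Dividing by $x_0^2$ and letting $|x_0|\to\infty$ gives $J\ge J^\star$. ∎

The leader should thus use the regulator designed for the most expensive type, clipped at the boundary of (10). Once the clipping is active, caring more about the tracking error no longer changes her optimal gain.

#### 3) Unstable Plants ($|A|>1$)

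An unstable plant can be delegated only if the follower is sufficiently impatient.

**Proposition 7 (Stabilization Threshold, Scalar Case).** *Let $|A|>1$, and define*
$$A_{\max}=\frac{1+\delta/\sqrt\beta}{1+\delta\sqrt\beta}.$$
*If $|A|<A_{\max}$, some common gain with $|A+BK|<1$ is implementable. If $|A|>A_{\max}$, there is no admissible incentive under which type $r_H$ has, from every initial state, a best response with bounded state.*

*Proof.* Suppose $|A|<A_{\max}$. Then $\beta<1$ and
$$\sqrt\beta<|a|<\tanh\bigl(\operatorname{artanh}\sqrt\beta+\operatorname{artanh}\delta\bigr).$$
A pole $c$ with the sign of $a$ and modulus slightly below $\sqrt\beta$ satisfies (10). This proves the first claim.

Now suppose bounded best responses exist from all initial states. Passing to tails, we find best responses with $|x_k|\le\mu$ for all $k$ and $|x_0|\ge\mu-1$, for arbitrarily large $\mu$. They satisfy $|Bu_0|\ge(|A|-1)\mu-|A|$, so $E/\mu^2$ stays away from zero. By (3), $W_N$ is bounded. Hence $|a|<1$, and therefore $\beta<1$ and $\beta|A|<1$.

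The Cauchy–Schwarz inequality gives
$$\begin{aligned}
|B|\sqrt{\frac{E}{1-\beta}}&\ge\sum_k\beta^k\bigl(|A||x_k|-|x_{k+1}|\bigr)\\
&=|A||x_0|-(1-\beta|A|)\sum_k\beta^k|x_{k+1}|\ \ge\ \frac{|A|-1}{1-\beta}\,\mu-|A| .
\end{aligned}$$
With $c=\sqrt\beta\operatorname{sign}A$, it follows that
$$\liminf_{\mu\to\infty}\frac E{\mu^2}\ge\frac{(|A|-1)^2}{B^2(1-\beta)}=\frac{\phi(c)}W .$$
Comparison with (3) yields $(r_H-r_L)\phi(c)\le r_L$. This is (10) for the pole $c$, and it rearranges to $|A|\le A_{\max}$. ∎

The threshold tends to infinity as $\beta\to0$, in agreement with the myopic case, and it equals $1$ for $\beta=1$. As $r_L\to r_H$, it tends only to $1/\sqrt\beta$, although every scalar plant can be stabilized when the cost is known exactly. An arbitrarily small cost uncertainty therefore changes which plants can be delegated.

## IV. Conclusion

When the follower is farsighted and his cost is private, a fixed nonnegative incentive can buy only a limited amount of feedback. For a common linear law, the best attenuation factor is $\kappa$. For type-dependent linear laws with one input, the static sensitivities share the budget (7). Both limits depend only on the range of possible costs. With a state filter, both are sharp on every stable plant whose input matrix has full column rank.

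Three extensions are not settled here.

*a) More general responses:* Proposition 3 concerns linear laws, and its type-dependent part concerns one input at zero frequency. We do not know whether plant-independent limits hold for type-dependent laws with several inputs or at general frequencies, or for nonlinear laws in higher dimensions.

*b) Attributing deviations to the follower:* A filter that is also driven by $u$ could use a plant model to separate disturbances from the follower's own actions. Proposition 3 would still bound $S_K$, but $S_K$ would no longer describe the disturbance response. It would be useful to know how accurate the model must be for this to help.

*c) Competing followers:* With several followers, the one who creates a deviation may not be the one paid to correct it. Competition might therefore relax the limits found here.

## References

[1] J. G. Matt, S. Bolognani, and F. Dörfler, "Optimal functional incentives for control: The linear-quadratic case with bilinear incentives," arXiv:2604.27770, 2026.

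[2] Y. Savas, V. Gupta, and U. Topcu, "On the complexity of sequential incentive design," arXiv:2007.08548, 2020.

[3] O. Ben-Porat, Y. Mansour, M. Moshkovitz, and B. Taitler, "Principal-agent reward shaping in MDPs," arXiv:2401.00298, 2024.

[4] A. Güçlü, S. Bose, and T. Başar, "Learning under bounded manipulation for quadratic incentive design," arXiv:2611.26736, 2026.

[5] P. Holmberg, "The inc-dec game and how to mitigate it," IFN Working Paper 1512, 2024.

[6] S. Buchholz et al., "A sketch of unwanted gaming strategies in flexibility provision for the energy system," in *Energy Informatics and Electro Mobility ICT*, 2021.

[7] D. P. Baron and R. B. Myerson, "Regulating a monopolist with unknown costs," *Econometrica*, vol. 50, no. 4, 1982.

[8] P. Milgrom and I. Segal, "Envelope theorems for arbitrary choice sets," *Econometrica*, vol. 70, no. 2, 2002.

[9] A. Pavan, I. Segal, and J. Toikka, "Dynamic mechanism design: A Myersonian approach," *Econometrica*, vol. 82, no. 2, 2014.

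[10] J. C. Willems, "Dissipative dynamical systems, Part I: General theory," *Archive for Rational Mechanics and Analysis*, vol. 45, 1972.

[11] J. S. Freudenberg and D. P. Looze, "Right half plane poles and zeros and design tradeoffs in feedback systems," *IEEE Transactions on Automatic Control*, vol. 30, no. 6, 1985.
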